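\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Assumptions}{Assumptions}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\begin{document}

\title{Cost-Aware Spectrum Access with Several Radios:\\ A Two-Candidate Rule and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the offline cost-aware spectrum access problem for a user who may transmit over up to $m$ of $K$ channels in a frame. The channels are independent and Bernoulli, with known idle probabilities, a common mean reward and a common mean transmission cost. The user pays to sense them one at a time, and may also transmit over unsensed channels. For $m=1$ and a common sensing cost, Gan, Zhou, Yang and Shen showed that it is optimal to examine the channels in descending order of idle probability. We determine how far this structure extends.

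For a common sensing cost, we prove that the descending order loses $\Theta(\sqrt m)$ net reward per frame in the worst case, and we find the rule that replaces it. When $k$ radios are free and more than $k$ useful channels are unsensed, it is optimal to stop, to sense the $k$-th best of them, or to sense the $(k+1)$-th best. Neither candidate can be dropped. The rule yields an exactly optimal policy in $O(mK^2)$ arithmetic operations. When the sensing costs depend on the channel, the problem is known to be solvable in polynomial time for $m=1$. We prove that it is NP-hard for every fixed $m\ge2$.
\end{abstract}

\section{Introduction}
Sensing a channel costs a cognitive radio time and energy, while transmitting without sensing risks wasting the transmission. Gan, Zhou, Yang and Shen \cite{Gan} analyzed this tradeoff for a user who transmits over one of $K$ Bernoulli channels. Their optimal offline policy goes through the channels from best to worst, and compares each idle probability with two thresholds to choose among sensing, guessing and quitting. Their online algorithm is built on this policy. They also remark that the policy extends to channel-dependent costs.

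A user with several radios, or with carrier aggregation, transmits over several channels at once. This changes what sensing is for. With one radio, the user looks for an idle channel. With $K-1$ radios, it only has to decide which channel to leave out, so it looks for a busy one, and should start from the worst channel. In between, both searches run together, and the dynamic program (DP) ranges over all subsets of the channels.

In this paper, we ask how much of the offline result of \cite{Gan} survives with $m$ radios. We find that the descending order does not survive, but exact polynomial-time optimization does. We also find that several radios and unequal sensing costs, each of which is tractable alone, are intractable together.

\subsection{Main Contributions}
All our results concern the offline problem with independent Bernoulli channels, a common mean reward $b_0$ and a common mean transmission cost $p_0$. They are three-fold.

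First, we solve the problem for every $m$ when the sensing cost is common to all channels (Theorem~\ref{thm:rule}). Only the two channels on either side of the current selection boundary need to be considered for sensing. This reduces the DP to $O(mK^2)$ states. A four-channel example shows that both candidates are needed.

Second, we prove a lower bound for every policy that senses in descending order, even if it skips channels adaptively and may use the skipped ones (Theorem~\ref{thm:desc}). On an explicit instance with a common sensing cost and $b_0-p_0=1$, each such policy loses at least $\sqrt m/34-1$ per frame, for every $m$ divisible by three. On any instance, the best such policy loses at most $(b_0-p_0)\sqrt m/2$.

Third, we show that the common sensing cost cannot be removed from the first result unless $\mathrm P=\mathrm{NP}$. With channel-dependent sensing costs, the problem is NP-hard already for two radios (Theorem~\ref{thm:hard}).

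\subsection{Relation to the State of the Art}
Sensing with the option to guess was studied for one radio in \cite{ChangLiu,Guha,Gan}. Guha, Munagala and Sarkar \cite[Theorem 4.3]{Guha} solve the case of two-state channels with a common reward and arbitrary sensing costs in $O(K\log K)$ time. Their result covers our model for $m=1$, because quitting can be represented by one extra channel that is too expensive to sense.

The same problem is known as Pandora's problem with nonobligatory inspection \cite{Doval}. When inspection is obligatory, an index policy is optimal for one selection \cite{Weitzman} and for several \cite{Singla}. When it is optional, Fu, Li and Liu \cite{FLL} proved NP-hardness for one selection with values in $\{0,\frac12,1\}$, and polynomial-time approximation schemes were given in \cite{FLL,BC}. The recent work \cite{Multi} gives an approximation scheme for any number of selections, and shows that the properties behind the known structure of optimal policies fail already for two. The hardness noted there is inherited from \cite{FLL} and relies on the third value. To our knowledge, neither an exact polynomial-time algorithm nor a hardness result was known for several selections with values in $\{0,1\}$.

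The closest precedent for our rule is in $k$-out-of-$n$ testing, where with equal costs it is optimal to test the $k$-th most reliable component \cite{BenDov,KK}. In that problem the tester must continue until the answer is certain. Our user may stop and guess at any time, and one candidate is no longer enough.

We borrow two techniques. Our reduction follows the pattern of \cite{FLL}, which encodes \textsc{Partition} in the placement of light boxes before or after a heavy one. The mechanism that creates the tradeoff with only two channel states is different. The upper bound in Theorem~\ref{thm:desc} is a standard ex ante relaxation argument, as in \cite{Alaei}.

\subsection{Paper Outline}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:offline} gives the optimal policy for a common sensing cost, and Section~\ref{sec:lower} gives the two lower bounds. Section~\ref{sec:example} works out an example, and Section~\ref{sec:disc} concludes. The longer proofs are in the Appendix.

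\section{System Model}\label{sec:model}
We consider one frame and a set $[K]=\{1,\ldots,K\}$ of channels. Channel $i$ is idle if $X_i=1$ and busy if $X_i=0$. The user senses channels one at a time, and each choice may depend on the earlier outcomes. It then stops and transmits over at most $m$ distinct channels, one per radio. As in \cite{Gan}, to transmit over an unsensed channel is to \emph{guess}, and to leave a radio unused is to \emph{quit} on that radio.

\begin{Assumptions}\label{assump}\leavevmode
\begin{enumerate}
\item The $X_i$ are independent Bernoulli variables with means $\theta_i$.
\item Sensing channel $i$ reveals $X_i$ and has mean cost $c_i>0$.
\item Each transmission has mean cost $p_0$. It has mean reward $b_0$ if the channel is idle, and no reward otherwise. Here $b_0>p_0\ge0$.
\item All means are known. The random costs and reward amounts are independent of each other and of the channel states, and are not revealed in advance.
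\end{enumerate}
\end{Assumptions}

The user maximizes the expected net reward, and $J^*$ denotes the optimum. The offline model of \cite{Gan} is the case $m=1$ and $c_i=c_0$.

A channel found idle can be given a free radio at once, since no other channel can earn more. A channel found busy is never better than quitting. The state is therefore $(S,k)$, where $S$ is the set of unsensed channels and $k$ is the number of free radios. We write $S-i$ and $S+i$ for removing and adding a channel. The optimal remaining net reward satisfies $U(S,0)=0$ and, for $k\ge1$,
\begin{equation}\label{eq:U}
U(S,k)=\max\Big\{\Gamma(S,k),\ \max_{i\in S}\big[\theta_i(b_0-p_0)-c_i+\theta_iU(S-i,k-1)+(1-\theta_i)U(S-i,k)\big]\Big\}.
\end{equation}
Here $\Gamma(S,k)$ is the value of stopping. It is the sum of the $k$ largest numbers $(\theta_ib_0-p_0)^+$ with $i\in S$, or of all of them if $|S|<k$. We have $J^*=U([K],m)$.

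\section{Optimal Offline Policy}\label{sec:offline}
In this section, $c_i=c_0$ for all $i$. Put $c=c_0/b_0$, $p=p_0/b_0$ and $V(S,k)=(U(S,k)+kp_0)/b_0$. In these units a radio earns $X_i$ on channel $i$, and earns $p$ if it quits. Equation (\ref{eq:U}) becomes
\begin{equation}\label{eq:V}
\begin{aligned}
V(S,k)&=\max\Big\{G(S,k),\ \max_{i\in S}Q_i(S,k)\Big\},\\
Q_i(S,k)&=-c+\theta_i\big[1+V(S-i,k-1)\big]+(1-\theta_i)V(S-i,k),
\end{aligned}
\end{equation}
where $G(S,k)$ is the sum of the $k$ largest entries in the list formed by $(\theta_i)_{i\in S}$ and $k$ copies of $p$.

Only the idle probabilities matter, so we identify a channel with its idle probability and a set of channels with a multiset. For a multiset $R$, let $r_k$ be its $k$-th largest element, with $r_k=0$ if $k>|R|$. For $k\ge1$ and $y\in[0,1]$, define
\begin{equation}\label{eq:d}
d_k(y;R)=y\big[1+V(R,k-1)\big]+(1-y)V(R,k)-V(R+y,k).
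\end{equation}
This is the gain, in state $(R+y,k)$, from being told the state of channel $y$ for free. The next lemma shows that the gain peaks exactly where $y$ ties for the last radio.

\begin{Lemma}\label{lem:peak}
Let $p=0$. For every $R$ and every $k\ge1$, the function $d_k(\cdot\,;R)$ is concave, and
\[
\max_{y\in[0,1]}d_k(y;R)=d_k(r_k;R)=\min\{c,\ r_k(1-r_k)\}.
\]
\end{Lemma}

The proof is in Appendix~\ref{app:peak}. The lemma leads to the main structural result.

\begin{Theorem}\label{thm:rule}
Suppose that Assumptions~\ref{assump} hold and $c_i=c_0$ for all $i$. Every channel with
\[
\theta_i\le\tau:=\min\Big\{\frac{p_0}{b_0},\ \frac{c_0}{b_0-p_0}\Big\}
\]
can be discarded without loss. After discarding them, consider a state $(S,k)$ with $k\ge1$.
\begin{enumerate}
\item If $|S|\le k$, it is optimal to treat each $i\in S$ separately, by the best of quitting, guessing and sensing. These are worth $0$, $\theta_ib_0-p_0$ and $\theta_i(b_0-p_0)-c_0$, respectively.
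\item If $|S|>k$, at least one of three actions is optimal: stop, sense the $k$-th best channel in $S$, or sense the $(k+1)$-th best channel in $S$.
\end{enumerate}
\end{Theorem}

The proof is in Appendix~\ref{app:rule}, and goes as follows. For $p=0$, suppose that it is optimal to sense a channel ranked above $k$. By Lemma~\ref{lem:peak}, this stays optimal as we lower its idle probability past that of the $k$-th best channel. At the crossing point the two channels are interchangeable, and convexity extends this indifference to the whole range. Channels ranked below $k+1$ are handled by exchanging the roles of idle and busy. For $p>0$, we represent quitting by a large supply of channels with idle probability $\tau$.

\begin{Corollary}\label{cor:dp}
Under the assumptions of Theorem~\ref{thm:rule}, $J^*$ and an optimal policy can be computed with $O(mK^2)$ arithmetic operations and comparisons.
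\end{Corollary}

\begin{proof}
Number the surviving channels $1,\ldots,n$ from best to worst. If $n\le m$, use part 1. Otherwise, we claim that every state reached through the two candidates has the form
\[
S=\{1,\ldots,u\}\cup\{x\}\cup\{j,\ldots,n\},\qquad u<x<j\le n+1,\qquad k\in\{u,u+1\}.
\]
The initial state has this form with $u=m-1$. In such a state with $|S|>k\ge1$, the channels above the two candidates are $1,\ldots,k-1$, and those below them form a suffix of $1,\ldots,n$. Sensing one candidate leaves this prefix, the other candidate and this suffix, with $k-1$ or $k$ free radios. This proves the claim.

There are $O(mK^2)$ such states. With prefix sums, the value of stopping and the value in part 1 take $O(1)$ operations per state, and so do the two sensing values.
\end{proof}

\noindent\textbf{Remark:} The search starts at ranks $m$ and $m+1$ and moves outward. An idle outcome brings in the next better channel, and a busy outcome brings in the next worse one. For $m=1$ the search can only move downward, which accounts for the descending order in \cite{Gan}.

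\section{Lower Bounds}\label{sec:lower}
We first measure the price of keeping the order of \cite{Gan}. The class of policies below is deliberately broad.

\begin{Definition}
A policy is descending if, on every sample path, the channels that it senses have nonincreasing idle probabilities. It may skip channels adaptively, and it may transmit over any channels at the end. Let $J^{\downarrow}$ be the largest expected net reward of a descending policy.
\end{Definition}

\begin{Theorem}\label{thm:desc}
Under Assumptions~\ref{assump}, every instance satisfies
\[
J^*-J^{\downarrow}\le (b_0-p_0)\sqrt m/2 .
\]
Conversely, let $m$ be divisible by three, and let $b_0=2$, $p_0=1$ and $c_i=1/4$ for all $i$. Take $2m/3$ channels with $\theta_i=4/5$ and $2m/3$ channels with $\theta_i=1/2$. Then
\[
J^*-J^{\downarrow}\ge \sqrt m/34-1 .
\]
\end{Theorem}

The proof is in Appendix~\ref{app:desc}. In this instance, the better channels are worth sensing only if the worse ones turn out to supply more idle channels than there are radios for. A descending policy must decide about the better channels before it learns this. In particular, for large $m$, any online strategy that plays a descending policy in every frame has regret linear in the number of frames.

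Next, we let the sensing cost depend on the channel. For $m=1$ this is easy \cite{Guha}. One more radio makes it hard.

\begin{Theorem}\label{thm:hard}
Fix any $m\ge2$, and let $b_0=2$ and $p_0=1$. Given rational $\theta_i$, $c_i$ and $\lambda$ written in binary, it is NP-hard to decide whether $J^*\ge\lambda$. It is also NP-hard to compute an optimal action in a given state.
\end{Theorem}

The proof is in Appendix~\ref{app:hard}. The instance has a strong channel $B$, a moderate channel $H$, and many light channels that are rarely idle. With two free radios, $B$ should be guessed. If a light channel takes one radio while $H$ is still available as a fallback, then $B$ becomes worth sensing. Each light channel must therefore be placed before or after $H$. We balance the two placements to first order, so that the second-order term measures how evenly the light channels are split.

\section{Numerical Example}\label{sec:example}
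The next example shows that neither candidate in Theorem~\ref{thm:rule} can be dropped. It also shows that the choice between them can turn on channels far from the boundary.

\begin{Proposition}\label{prop:four}
Let $K=4$, $m=2$, $b_0=1$, $p_0=0$, $1>\theta_1>\theta_2>\theta_3>\theta_4>0$, and $c_i=c_0<\theta_4(1-\theta_1)$. Every optimal policy starts by sensing channel $2$ if $\theta_1+\theta_4>1$, and channel $3$ if $\theta_1+\theta_4<1$. In both cases, it next senses channel $1$ after an idle outcome and channel $4$ after a busy outcome.
\end{Proposition}

\begin{proof}
Consider a state with $|S|>k\ge1$ and idle probabilities $s_1\ge s_2\ge\cdots$. Sensing $s_k$ and then stopping beats stopping at once by $(1-s_k)s_{k+1}-c_0>0$. In all other states, sensing is a waste. An optimal policy thus senses until it has seen two idle or two busy channels, and its gross reward is $\min\{2,\sum_iX_i\}$ whatever the order.

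The policy senses twice if the first two outcomes agree, and three times otherwise. If it starts with channel $i$, the largest probability of agreement is
\[
a_i=\theta_i\max_{j\ne i}\theta_j+(1-\theta_i)\Big(1-\min_{j\ne i}\theta_j\Big).
\]
We have $a_2>a_1$, $a_3>a_4$ and $a_2-a_3=(\theta_2-\theta_3)(\theta_1+\theta_4-1)$, and the claims follow.
\end{proof}

Table~\ref{tab} lists the expected number $3-a_i$ of sensed channels for two instances. They differ only in the worst channel, yet their optimal first actions differ.

\begin{table}[h]
\centering
\caption{Expected number of sensed channels when channel $i$ is sensed first ($c_0=0.01$).}\label{tab}
\begin{tabular}{ccccc}
\toprule
$(\theta_1,\theta_2,\theta_3,\theta_4)$ & $i=1$ & $i=2$ & $i=3$ & $i=4$\\
\midrule
$(0.8,0.6,0.4,0.3)$ & 2.38 & \textbf{2.24} & 2.26 & 2.34\\
$(0.8,0.6,0.4,0.1)$ & 2.34 & 2.16 & \textbf{2.14} & 2.38\\
\bottomrule
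\end{tabular}
\end{table}

\section{Discussions and Conclusions}\label{sec:disc}
We have located a boundary for exact offline optimization over Bernoulli channels with a common reward and transmission cost. The problem is solvable in polynomial time with one radio and arbitrary sensing costs \cite{Guha}, and with any number of radios and a common sensing cost. It is NP-hard with two radios and arbitrary sensing costs. In the tractable case with several radios, the descending order of \cite{Gan} gives way to a search that starts at the selection boundary.

Our reduction uses numbers of exponential precision, so it does not exclude a fully polynomial approximation scheme. We also leave open the complexity for a fixed number of distinct sensing costs, and the optimal regret of online learning with several radios.

\appendix

\subsection{Proof of Lemma~\ref{lem:peak}}\label{app:peak}
Throughout, $p=0$. We begin with four facts.

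\emph{1) Convexity.} By induction on (\ref{eq:V}), $V$ and each $Q_i$ are continuous, and convex in each single idle probability. Hence $d_k(\cdot\,;R)$ is concave. Comparing (\ref{eq:V}) with (\ref{eq:d}) gives
\begin{equation}\label{eq:dc}
d_k(y;R)=c+Q_y(R+y,k)-V(R+y,k)\le c,
\end{equation}
with equality if and only if sensing $y$ is optimal in state $(R+y,k)$.

\emph{2) Reflection.} Let $|S|=n$ and $1\le k\le n-1$. Since $p=0$, we may require the user to choose exactly $k$ channels of $S$. For every such choice,
\[
\sum_{i\text{ chosen}}X_i=\sum_{i\in S}X_i-(n-k)+\sum_{i\text{ not chosen}}(1-X_i).
\]
The first two terms on the right do not depend on the policy. So $(S,k)$ has the same optimal first actions as the \emph{reflected} state, which has idle probabilities $1-\theta_i$ and $n-k$ radios. Reflection maps rank $j$ to rank $n+1-j$. In particular, it maps ranks $k,k+1$ to ranks $n-k+1,n-k$.

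\emph{3) A price bound.} If $t\in[0,1]$ and $t(1-t)\le c$, then for all $S$ and $k$,
\begin{equation}\label{eq:price}
V(S,k)\le kt+\sum_{i\in S}(\theta_i-t)^+ .
\end{equation}
This is clear for $k=0$, and the right side is at least $G(S,k)$. By induction on $|S|$,
\[
Q_i(S,k)\le kt+\sum_{j\in S-i}(\theta_j-t)^+ +\theta_i(1-t)-c .
\]
Finally, $\theta_i(1-t)-c\le(\theta_i-t)(1-t)\le(\theta_i-t)^+$, which proves (\ref{eq:price}).

\emph{4) Exchange.} Let $S=R'+y+z$ and $k\ge2$. Use (\ref{eq:d}) to expand $V(R'+z,k-1)$ and $V(R'+z,k)$ in the definition of $Q_y$. This gives
\begin{equation}\label{eq:exch}
Q_y(S,k)=\Lambda(y,z)-c-y\,d_{k-1}(z;R')-(1-y)\,d_k(z;R'),
\end{equation}
where
\[
\Lambda(y,z)=y+z+yzV(R',k-2)+(y+z-2yz)V(R',k-1)+(1-y)(1-z)V(R',k)
\]
is symmetric in $y$ and $z$.

We now prove the lemma by induction on $|R|$, for all $k$ at once. Put $t=r_k$.

\emph{Case I: $k>|R|$.} Guessing every channel is optimal in each of the three states in (\ref{eq:d}). Hence $d_k\equiv0$, as claimed, since $t=0$. This case includes the base $|R|=0$.

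\emph{Case II: $k\le|R|$ and $t(1-t)\le c$.} Write $G=G(R,k)=kt+\sum_{i\in R}(\theta_i-t)^+$. By (\ref{eq:price}), stopping is optimal in the states $(R,k)$, $(R+t,k)$ and $(R,k-1)$, whose values are $G$, $G$ and $G-t$. Stopping also shows that $V(R+y,k)\ge G+(y-t)^+$. Therefore
\[
d_k(y;R)\le y(1-t)-(y-t)^+\le t(1-t),
\]
and both inequalities are equalities at $y=t$.

\emph{Case III: $k\le|R|$ and $t(1-t)>c$.} Let $S=R+t$, so that the channels of ranks $k$ and $k+1$ in $S$ both equal $t$. By (\ref{eq:dc}), it suffices to show that sensing $t$ is optimal in $(S,k)$. Sensing $t$ and then stopping beats stopping at once by $t(1-t)-c>0$. So it is optimal to sense some channel $w$. If $w=t$, we are done.

Suppose that $w>t$. Then $w$ has rank at most $k-1$, so $k\ge2$. The multiset $R'=S-w-t$ has $|R|-1$ elements. Its $(k-1)$-th largest element is $t$, and its $k$-th largest is at most $t$. The induction hypothesis gives $d_{k-1}(t;R')=c$. It also shows that the concave function $d_k(\cdot\,;R')$ peaks at a point no larger than $t$, so $d_k(w;R')\le d_k(t;R')$. Now (\ref{eq:exch}) and (\ref{eq:dc}) give
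\begin{align*}
Q_t(S,k)-Q_w(S,k)&=w\,d_{k-1}(t;R')+(1-w)d_k(t;R')-t\,d_{k-1}(w;R')-(1-t)d_k(w;R')\\
&\ge (w-t)\big(c-d_k(t;R')\big)\ \ge\ 0 .
\end{align*}
So sensing $t$ is optimal too.

Suppose instead that $w<t$. The reflected state has the same number of channels, and has a tie at the value $1-t$ across its selection boundary. The product $t(1-t)$ is unchanged, and $1-w>1-t$. The previous paragraph therefore applies to the reflected state. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:rule}}\label{app:rule}
Part 1 holds because the channels are independent and each can be given its own radio. We prove the other claims in three steps.

\emph{Step 1: part 2 for $p=0$.} Let $S$ consist of $s_1\ge\cdots\ge s_n$, with $n>k\ge1$. We must show that
\begin{equation}\label{eq:three}
V(S,k)=\max\{G(S,k),\ Q_{s_k}(S,k),\ Q_{s_{k+1}}(S,k)\}.
\end{equation}
Both sides are continuous in $(s_1,\ldots,s_n)$, so we may assume that the $s_i$ are distinct.

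Suppose that sensing $s_j$ is optimal for some $j<k$. Let $R=S-s_j$, whose $k$-th largest element is $s_{k+1}$. By (\ref{eq:dc}), $d_k(s_j;R)=c$. By Lemma~\ref{lem:peak} and (\ref{eq:dc}), $d_k(s_{k+1};R)=c$ as well. By concavity, $d_k(y;R)=c$ on the whole interval $I=[s_{k+1},s_j]$. Thus sensing $y$ is optimal in $(R+y,k)$ for every $y\in I$.

Let $z=s_k\in R$, and define
\[
\varphi(y)=Q_y(R+y,k)-Q_z(R+y,k),\qquad y\in I .
\]
The first term is affine in $y$ and the second is convex, so $\varphi$ is concave. We have just shown that $\varphi\ge0$ on $I$. By symmetry, $\varphi(z)=0$, and $z$ is an interior point of $I$. A nonnegative concave function that vanishes at an interior point vanishes everywhere. Hence $\varphi(s_j)=0$, and sensing $s_k$ is optimal in $(S,k)$.

If sensing $s_j$ is optimal for some $j>k+1$, the same argument in the reflected state shows that sensing $s_{k+1}$ is optimal. This proves (\ref{eq:three}).

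\emph{Step 2: discarding channels.} Now let $p\ge0$, and note that $\tau=\min\{p,c/(1-p)\}$. We show by induction on $|S|$ that $V(S,k)=V(S-i,k)$ whenever $\theta_i\le\tau$. The value of stopping is unaffected by $i$, because $\theta_i\le p$. For $j\ne i$, the induction hypothesis gives $Q_j(S,k)=Q_j(S-i,k)$. Since one radio can always quit, $V(S-i,k)\ge V(S-i,k-1)+p$. Therefore
\[
Q_i(S,k)\le V(S-i,k)-c+\theta_i(1-p)\le V(S-i,k),
\]
which completes the induction.

\emph{Step 3: part 2 for $p>0$.} Here $\tau>0$. Let a superscript $0$ denote the problem in which quitting earns $0$ in place of $p$. Let $S_N$ be $S$ together with $N$ extra channels of idle probability $\tau$. We claim that for all $S$ and $k$,
\begin{equation}\label{eq:limit}
\lim_{N\to\infty}V^0(S_N,k)=V(S,k).
\end{equation}
By Step 2, $V^0(S_N,k)\le V(S_N,k)=V(S,k)$. For the other direction, follow an optimal policy for $V(S,k)$, and give each radio that would quit its own block of $N'=\lfloor N/k\rfloor$ extra channels. If $\tau=p$, the radio guesses one of them and earns $p$. Otherwise $\tau=c/(1-p)$, and the radio senses its block until it finds an idle channel. Net of sensing costs, this earns $(1-c/\tau)\big(1-(1-\tau)^{N'}\big)$, which tends to $p$. This proves (\ref{eq:limit}).

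Now let $|S|>k\ge1$, with all channels of $S$ above $\tau$. The channels of ranks $k$ and $k+1$ in $S_N$ are $s_k$ and $s_{k+1}$. Apply (\ref{eq:three}) to $V^0(S_N,k)$, and let $N\to\infty$. By (\ref{eq:limit}), which also applies to $S-s_k$ and $S-s_{k+1}$,
\[
V(S,k)=\max\{s_1+\cdots+s_k,\ Q_{s_k}(S,k),\ Q_{s_{k+1}}(S,k)\}.
\]
Since $s_1+\cdots+s_k\le G(S,k)\le V(S,k)$, part 2 follows. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:desc}}\label{app:desc}
We use repeatedly that the decision to sense or guess a channel is independent of that channel's own state.

\emph{Upper bound.} Take an optimal policy given by (\ref{eq:U}). It uses every channel that it finds idle. Let $x_i$ and $z_i$ be the probabilities that it guesses and senses channel $i$. Then $x_i+z_i\le1$, $\sum_i(x_i+\theta_iz_i)\le m$, and
\[
J^*=\sum_i\big[x_i(\theta_ib_0-p_0)+z_i(\theta_i(b_0-p_0)-c_i)\big].
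\]
Independently for each $i$, mark channel $i$ for guessing with probability $x_i$, and for sensing with probability $z_i$. Sense the channels marked for sensing in descending order. Let $C$ be the number of channels that are marked for guessing or found idle. Using all $C$ of them would earn $J^*$ in expectation. Dropping $(C-m)^+$ of them makes the policy feasible, and loses at most $b_0-p_0$ for each. The variable $C$ is a sum of independent indicators with mean at most $m$, so
\[
\Eb(C-m)^+\le\tfrac12\Eb|C-\Eb C|\le\tfrac12\sqrt{m}.
\]

\emph{Lower bound.} Let $N=2m/3$. Call the channels with $\theta_i=4/5$ \emph{good} and the others \emph{fair}. Guessing a good channel is worth $3/5$, and sensing it and using it if idle is worth $11/20$. For a fair channel these values are $0$ and $1/4$. We may restrict attention to policies that never guess a fair channel and never use a channel found busy.

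Put $J_0=N(3/5+1/4)$. Summing over the channels, the expected net reward $J$ of such a policy satisfies
\begin{equation}\label{eq:loss}
\begin{aligned}
J_0-J={}&\tfrac1{20}\Eb[\#\text{ good channels sensed}]+\tfrac14\Eb[\#\text{ fair channels not sensed}]\\
&+\Eb[\#\text{ channels found idle and not used}]+\tfrac35\Eb[\#\text{ good channels neither sensed nor used}].
\end{aligned}
\end{equation}
Let $N/2+Z$ be the number of idle fair channels, whether or not they are sensed. Let $Y$ be the number of good channels found busy. The first term of (\ref{eq:loss}) equals $\Eb Y/4$. The second term equals half the expected number of fair channels that are idle and not sensed.

Let $D$ count the idle fair channels that are not used, together with the good channels that are neither found busy nor used. Then (\ref{eq:loss}) gives $J_0-J\ge\Eb Y/4+\Eb D/2$. The number of channels used is $(N/2+Z)+N-Y-D$, and it is at most $m=3N/2$. Hence $D\ge(Z-Y)^+$.

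For a descending policy, $Y$ is determined before any fair channel is sensed, so it is independent of $Z$. Since $\Pb[Z>0]\le1/2$, we have $\Eb(Z-y)^+\ge\Eb Z^+-y/2$ for every $y\ge0$. It follows that
\[
J_0-J^{\downarrow}\ge\tfrac14\Eb Y+\tfrac12\big(\Eb Z^+-\tfrac12\Eb Y\big)=\tfrac12\Eb Z^+ .
\]

Now consider the following policy. Sense all fair channels. Then sense good channels until $Z^+$ of them have been found busy or none is left. Use the idle fair channels and the good channels not found busy, and drop channels found idle if there are more than $m$. Here $Y\le Z^+$, and the number of dropped channels is $(Z-Y')^+$, where $Y'$ is the total number of busy good channels.

The variable $Z-Y'$ has mean $-\mu=-N/5$ and variance $41N/100$. The inequality $w^+\le(w+\mu)^2/(4\mu)$ gives $\Eb(Z-Y')^+\le41/80<1$. By (\ref{eq:loss}),
\[
J_0-J^*\le\tfrac14\Eb Z^+ +1 .
\]
Finally, $\Eb Z^2=N/4$ and $\Eb Z^4\le3(N/4)^2$. H\"older's inequality gives $\Eb|Z|\ge(\Eb Z^2)^{3/2}(\Eb Z^4)^{-1/2}\ge\sqrt{N/12}$. By symmetry, $\Eb Z^+\ge\sqrt{N/48}=\sqrt{m/72}$. Hence $J^*-J^{\downarrow}\ge\frac14\sqrt{m/72}-1\ge\sqrt m/34-1$. \hfill$\blacksquare$

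\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
It suffices to treat $m=2$. For larger $m$, add $m-2$ channels with $\theta_i=1$. These are guessed without loss, which raises $J^*$ by $m-2$ and leaves the rest of the problem unchanged.

We reduce from \textsc{Partition}, which is NP-complete \cite{Karp}. The input consists of positive integers $a_1,\ldots,a_n$ with sum $2M$, and the question is whether some subset has sum $M$.

\emph{Step 1: the instance.} Set
\[
\epsilon=\frac1{1000M^3},\qquad \delta=2M\epsilon\le\frac1{500},\qquad \sigma=\frac9{20}.
\]
For $j\in[n]$, create a light channel with
\[
\theta_j=\epsilon a_j,\qquad \xi_j=\frac9{200}(\theta_j-\delta),\qquad \sigma_j=\sigma+\xi_j,\qquad c_j=\theta_j(1-\sigma_j).
\]
Then $\sum_j\theta_j=\delta$, $|\xi_j|\le\delta/20$ and $0<\sigma_j<1/2$. Add a channel $B$ with $\theta_B=4/5$ and $c_B=9/40$, and a channel $H$ with $\theta_H=1/2$ and $c_H=1/4$. All these numbers have polynomial length.

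In (\ref{eq:U}), the immediate gain $\theta_i-c_i$ from sensing is $23/40$ for $B$, $1/4$ for $H$, and $\theta_j\sigma_j$ for a light channel. Guessing is worth $3/5$ for $B$, and at most $0$ for every other channel.

\emph{Step 2: the subproblems.} For a set $A$ of light channels, let $W(A)=U(A,1)$. Then
\begin{equation}\label{eq:W}
W(A)=\max\Big\{0,\ \max_{j\in A}\big[\theta_j\sigma_j+(1-\theta_j)W(A-j)\big]\Big\}.
\end{equation}
Allowing each channel its own radio shows that $U(A,k)\le\delta/2$ and $U(A+H,k)\le1/4+\delta/2$ for every $k$. We claim that
\begin{equation}\label{eq:sub}
\begin{aligned}
U(A+H,1)&=\tfrac14+\tfrac12W(A), &\qquad U(A+B,1)&=\tfrac35,\\
U(A+B+H,1)&=\tfrac58+\tfrac1{10}W(A), &\qquad U(A+B,2)&=\tfrac35+W(A).
\end{aligned}
\end{equation}
We use induction on $|A|$. Each of the three one-radio formulas has the form $\alpha+\beta W(A)$ with $(1-\beta)\sigma_j\le\alpha$ for all $j$. By (\ref{eq:W}), sensing a light channel $j$ in these states yields
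\[
\theta_j\sigma_j+(1-\theta_j)\big(\alpha+\beta W(A-j)\big)\le\alpha+\beta\big[\theta_j\sigma_j+(1-\theta_j)W(A-j)\big]\le\alpha+\beta W(A).
\]
The other actions in these states are as follows.
\begin{itemize}
\item In $(A+H,1)$, stopping yields $0$, and sensing $H$ yields $\frac14+\frac12W(A)$.
\item In $(A+B,1)$, stopping yields $\frac35$, and sensing $B$ yields $\frac{23}{40}+\frac15W(A)<\frac35$.
\item In $(A+B+H,1)$, stopping yields $\frac35$, sensing $H$ yields $\frac14+\frac3{10}$, and sensing $B$ yields $\frac{23}{40}+\frac15U(A+H,1)=\frac58+\frac1{10}W(A)$.
\end{itemize}
In $(A+B,2)$, stopping yields $\frac35$, and sensing $B$ yields at most $\frac{23}{40}+\frac\delta2<\frac35$. Sensing $j$ yields $\frac35+\theta_j\sigma_j+(1-\theta_j)W(A-j)$. By (\ref{eq:W}), the maximum is $\frac35+W(A)$. This proves (\ref{eq:sub}).

\emph{Step 3: the form of an optimal policy.} Consider the state $(A+B+H,2)$. By (\ref{eq:sub}), sensing $H$ yields $\frac{17}{20}+\frac12W(A)$. Stopping yields $\frac35$, and sensing $B$ yields at most $\frac{23}{40}+\frac14+\frac\delta2<\frac{17}{20}$. So neither of these two actions is optimal. As long as all outcomes are busy, an optimal policy therefore senses a list $L=(j_1,\ldots,j_r)$ of light channels, possibly empty, and then senses $H$.

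Let $A_i=[n]\setminus\{j_1,\ldots,j_i\}$ and $P_i=\prod_{l<i}(1-\theta_{j_l})$. Unrolling (\ref{eq:U}) gives $J^*=\max_LF(L)$, where
\[
F(L)=\sum_{i=1}^rP_i\theta_{j_i}\Big[\sigma_{j_i}+\tfrac58+\tfrac1{10}W(A_i)\Big]+P_{r+1}\Big[\tfrac{17}{20}+\tfrac12W(A_r)\Big].
\]
Since $P_{r+1}=1-\sum_iP_i\theta_{j_i}$ and $\frac{17}{20}-\frac58=\frac\sigma2$, we can write $F(L)=\frac{17}{20}+T_1+T_2+T_3$ with
\[
T_1=\sum_iP_i\theta_{j_i}\Big(\frac\sigma2+\xi_{j_i}\Big),\qquad T_2=\frac1{10}\sum_iP_i\theta_{j_i}W(A_i),\qquad T_3=\frac12P_{r+1}W(A_r).
\]

\emph{Step 4: second-order expansion.} For a set $E$ of light channels, put
\[
x(E)=\sum_{j\in E}\theta_j,\qquad e(E)=\sum_{\{i,j\}\subseteq E,\ i\ne j}\theta_i\theta_j,\qquad h(E)=\sum_{j\in E}\theta_j\xi_j .
\]
We write $\pm\eta$ for an error of absolute value at most $\eta$. For any ordering $j_1,j_2,\ldots$ of $E$, with $P_i$ defined as above, the Bonferroni inequalities and $1-\delta\le P_i\le1$ give
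\begin{equation}\label{eq:bonf}
\sum_iP_i\theta_{j_i}=x(E)-e(E)\pm\frac{\delta^3}6,\qquad \sum_iP_i\theta_{j_i}\xi_{j_i}=h(E)\pm\frac{\delta^3}{20}.
\end{equation}
They also give $0\le x(E)-\sum_iP_i\theta_{j_i}\le\delta^2/2$. Because all $\sigma_j$ are positive, $W(E)=\sum_iP_i\theta_{j_i}\sigma_{j_i}$ for some ordering of all of $E$. Hence
\begin{equation}\label{eq:Wexp}
W(E)=\sigma\big(x(E)-e(E)\big)+h(E)\pm\frac{\delta^3}8,\qquad W(E)=\sigma x(E)\pm\frac{\delta^2}3 .
\end{equation}

Write $A=A_r$, $x=x(L)$ and $y=x(A)$, so that $x+y=\delta$. We then have
\begin{align*}
T_1&=\frac\sigma2\big(x-e(L)\big)+h(L)\pm\frac{\delta^3}8,\\
T_2&=\frac\sigma{10}\big(e(L)+xy\big)\pm\frac{\delta^3}{10},\\
T_3&=\frac\sigma2\big(y-e(A)-xy\big)+\frac12h(A)\pm\frac{\delta^3}2 .
\end{align*}
The first line follows from (\ref{eq:bonf}). The second uses $P_iW(A_i)=\sigma x(A_i)\pm\delta^2$ and $\sum_i\theta_{j_i}x(A_i)=e(L)+xy$. The third uses (\ref{eq:Wexp}), $P_{r+1}=1-x\pm\delta^2/2$ and $W(A)\le\delta/2$.

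We add the three lines, using $e([n])=e(L)+e(A)+xy$ and $h([n])=h(L)+h(A)$. This gives
\[
F(L)=\frac{17}{20}+\frac\sigma2\delta-\frac{2\sigma}5e([n])+h([n])-\Big[\frac\sigma{10}e(A)+\frac12h(A)\Big]\pm\delta^3 .
\]
By the choice of $\xi_j$, the bracket equals
\[
\frac9{400}\Big(y^2-\sum_{j\in A}\theta_j^2\Big)+\frac9{400}\Big(\sum_{j\in A}\theta_j^2-\delta y\Big)=\frac9{400}\Big(y-\frac\delta2\Big)^2-\frac{9\delta^2}{1600}.
\]
Define the rational number
\[
\Phi=\frac{17}{20}+\frac\sigma2\delta-\frac{2\sigma}5e([n])+h([n])+\frac{9\delta^2}{1600},
\]
which is computable in polynomial time and does not depend on $L$. We have shown that
\begin{equation}\label{eq:final}
F(L)=\Phi-\frac{9\epsilon^2}{400}\Big(\sum_{j\in A}a_j-M\Big)^2\pm\delta^3 .
\end{equation}

\emph{Step 5: conclusion.} Our choice of $\epsilon$ gives $2\delta^3=\frac{16}{1000}\epsilon^2<\frac9{400}\epsilon^2$. By (\ref{eq:final}), $F(L)\ge\Phi-\delta^3$ holds if and only if $\sum_{j\in A}a_j=M$. So $J^*\ge\Phi-\delta^3$ if and only if the \textsc{Partition} instance has a solution.

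Finally, suppose that we can compute an optimal action in any state. Following the busy outcomes for at most $n+1$ steps reveals an optimal list $L$. By (\ref{eq:final}), its complement has sum $M$ whenever a solution exists. \hfill$\blacksquare$

\end{document}
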